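# Solution Methods and Complexity Bounds for Variational Inequalities with Nonsmooth Symmetric Coupled Constraints

Claude

*Autonomous unpublished manuscript*

Variational inequalities with a continuous monotone operator are studied under coupled constraints that are symmetric, convex in each argument and convex on the diagonal, but not necessarily differentiable. If the associated saddle-point system is solvable, a randomized method based on partial subgradients is shown to converge almost surely. It attains accuracy $\varepsilon$ after $O(\varepsilon^{-2}\ln^5(1/\varepsilon))$ oracle calls in any dimension $n$, which is optimal for this class up to the logarithm. A deterministic version costs about $n$ times more, and a linear dependence on $n$ is unavoidable. For Lipschitz data on a bounded set with a known strictly feasible point, the dimension-free deterministic complexity is shown to lie between $\exp(c\varepsilon^{-1/4})$ and $\exp(C\varepsilon^{-3})$.

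## 1. STATEMENT OF THE PROBLEM

Given $\Omega_0\subseteq R^n$, $F:\Omega_0\to R^n$ and $g:R^n\times R^n\to R^m$, we seek $v^*\in\Omega_0$ such that $g(v^*,v^*)\le0$ and

$$\langle F(v^*),w-v^*\rangle\ge0\qquad\text{for all } w\in\Omega_0 \text{ with } g(v^*,w)\le0. \tag{1.1}$$

Put $h(v)=g(v,v)$. We make the following assumptions.

**(A1)** The set $\Omega_0$ is closed and convex, and $F$ is continuous and monotone.

**(A2)** On $R^n\times R^n$, each $g_i$ is symmetric, $g_i(v,w)=g_i(w,v)$, and convex in $w$. Each $h_i$ is convex.

**(A3)** There are $v^*\in\Omega_0$ and $p^*\ge0$ such that $h(v^*)\le0$, $\langle p^*,h(v^*)\rangle=0$ and
$$\langle F(v^*),w-v^*\rangle+\langle p^*,h(w)-h(v^*)\rangle\ge0\qquad\forall w\in\Omega_0 .$$

Up to a scaling of $p^*$, condition (A3) is the saddle-point system (5.5) of [1], on which all convergence proofs in that paper rest. It holds, for example, if $\Omega_0$ is bounded and contains a point at which $h<0$.

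Symmetric coupled constraints were introduced by Antipin [1] as an alternative to Rosen's joint convexity [2]. Theorem 3 of [1] gives the convergence, without a rate, of a prediction-type gradient method. It requires $g$ to be differentiable, the maps $F$, $h$ and $\nabla_wg(v,v)$ to be Lipschitz, and the dual iterates to be bounded. Differentiability is central there, since the argument depends on the identity $\nabla h(v)=2\nabla_wg(v,v)$.

Later multiplier methods for quasi-variational inequalities [3, 4] also use differentiable constraints. Methods stated in terms of the moving feasible set need a quantitative restriction on its motion, together with strong monotonicity or calmness [5, 6]. For uncoupled constraints $h(w)\le0$, bounds $O(\varepsilon^{-1})$ in the smooth case and $O(\varepsilon^{-2})$ in the nonsmooth case are known [7, 8]. These bounds do not transfer to (1.1), for two reasons. They require subgradients of $h$, which partial subgradients of $g$ do not supply. They also control a weaker error than the one defined below.

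We access the problem through an oracle. A *call* at $(v,w)$ returns $F(v)$ (if $v\in\Omega_0$), the vector $g(v,w)$, and subgradients $\xi_i(v,w)\in\partial_wg_i(v,w)$ chosen by the oracle. The error of a point $v\in\Omega_0$ is

$$\Delta(v)=\max\Big\{|h(v)_+|,\ \sup\big\{\langle F(w),v-w\rangle \mid w\in\Omega_0,\ |w-v|\le1,\ g(v,w)\le h(v)_+\big\}\Big\}, \tag{1.2}$$

where $+$ denotes the positive part and norms are Euclidean. The test set is convex and contains $v$. By Minty's lemma, $\Delta(v)=0$ exactly when $v$ solves (1.1). The usual gap over $\{h\le0\}$ can be much smaller. For $g=\langle v,w\rangle-1$ and constant $F\neq0$, a unit vector at a small angle $\varphi$ from the solution has usual gap of order $\varphi^2$, while $\Delta$ is of order $\varphi$.

Our main result, Theorem 1, gives convergence to a solution under (A1)–(A3) alone, with a dimension-free rate. It thus removes differentiability, the Lipschitz conditions and the bound on dual iterates from Antipin's theorem. Two differences should be noted. We impose (A2) on the whole space, because $g$ is evaluated slightly outside $\Omega_0\times\Omega_0$, and we do not claim that the convergence is monotone in norm. Theorem 2 gives a deterministic dimension-free method for bounded Lipschitz problems with a known strictly feasible point. Theorems 3 and 4 give the corresponding lower bounds.

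## 2. EXAMPLES OF NONSMOOTH COUPLED CONSTRAINTS

**2.1. Budget constraints under uncertainty.** Let $\mathcal Q$ be a compact set of matrices that is closed under transposition, with $\langle Qv,v\rangle\ge0$ for all $Q\in\mathcal Q$ and all $v$. Then $g(v,w)=\max_{Q\in\mathcal Q}\langle Qv,w\rangle-\beta$ satisfies (A2). In general, it is neither differentiable nor jointly convex.

**2.2. Symmetric feasibility relations.** Suppose that the $g_i$ are convex in each argument and on the diagonal, but only the *set* $\{(v,w)\mid g(v,w)\le0\}$ is symmetric. The functions $\max\{g_i(v,w),g_i(w,v)\}$ define the same set, have the same diagonal, and satisfy (A2). Once kinks are allowed, therefore, symmetry of the functions can be weakened to symmetry of the relation they describe.

**2.3. Switching costs.** Adding $|v-w|$ to $g_i$ preserves (A2). Take $n=m=1$, $\Omega_0=R$, $F\equiv-1$ and $g=(v+w)/2+|v-w|$. Condition (A3) holds with $v^*=0$ and $p^*=1$, and $-1/2\in\partial_wg(v,v)$ for every $v$. If this subgradient replaces the gradient in method (8.1) of [1], then $v^{k+1}\ge v^k+\alpha_k$, and the iterates diverge. A different method is needed.

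## 3. NONSMOOTH SYMMETRIC FUNCTIONS

In this section, $g$ is a scalar function satisfying (A2). Being convex in each argument, it is locally Lipschitz [9, Theorem 2.31].

Fix $v$ and $d$, and put $\psi(s,t)=g(v+sd,v+td)-h(v)$. Let $C$ be a Lipschitz constant of $\psi$ on $[0,1]^2$. For $0<t\le1$, separate convexity gives
$$\psi(t,t)\le(1-t)\psi(t,0)+t\psi(t,1)\le(1-t)t\,\psi(1,0)+t\psi(0,1)+Ct^2 .$$
By symmetry, $\psi(1,0)=\psi(0,1)$. If $\eta\in\partial h(v)$, then $t\langle\eta,d\rangle\le\psi(t,t)$. Dividing by $t$ and letting $t\to0$, we obtain the following statement, which can also be derived from Clarke's calculus [10, Proposition 2.5.3].

**Property 1.** *The inclusion $\partial h(v)\subseteq2\partial_wg(v,v)$ holds; that is,*
$$\langle\eta,w-v\rangle\le2\big(g(v,w)-h(v)\big)\qquad\forall\eta\in\partial h(v),\ \forall w. \tag{3.1}$$

Example 2.3 shows that the inclusion can be strict. We therefore need a way of recovering an approximate element of the smaller set from the oracle.

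Let $g$ be $\ell$-Lipschitz in each argument on $B(v,1)\times B(v,1)$, where $B(v,r)$ denotes a closed ball, and let $0<\rho\le1/2$. Then $h$ is $2\ell$-Lipschitz on $B(v,1)$. Hence every subgradient $\eta$ of $h$ at a point of $B(v,\rho)$ satisfies
$$\langle\eta,u-v\rangle\le h(u)-h(v)+4\ell\rho\qquad\forall u. \tag{3.2}$$

Draw $a$ and $b$ independently and uniformly from $B(0,1)$, and set
$$\delta=\rho^2/n,\quad x=v+\rho a+\delta b,\quad y=v+\rho a-\delta b,\qquad \zeta=\xi(x,y)+\xi(y,x). \tag{3.3}$$
Smoothing on two scales is borrowed from derivative-free optimization [11].

The pair $(x,y)$ has a density in $R^{2n}$, so $g$ is almost surely differentiable there. By symmetry, $\xi(y,x)$ is then the gradient of $g$ in its first argument at $(x,y)$. Consequently $|\zeta|\le2\ell$ and
$$\zeta=\nabla h_b(v+\rho a),\qquad\text{where } h_b(u)=g(u+\delta b,u-\delta b).$$
For any Lipschitz function $f$, the divergence theorem gives $|E\nabla f(v+\rho a)|\le(n/\rho)\max_{B(v,\rho)}|f|$. Apply this, with $b$ fixed, to $f=h_b-h$, for which $|f|\le2\ell\delta$. Averaging over $b$ gives $|E\zeta-E\nabla h(v+\rho a)|\le2\ell\rho$. Together with (3.2), this proves the next statement.

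**Property 2.** *Whatever subgradients the oracle chooses, the vector (3.3) satisfies*
$$|\zeta|\le3\ell\ \text{ a.s.},\qquad\langle E\zeta,u-v\rangle\le h(u)-h(v)+2\ell\rho\,(2+|u-v|)\quad\forall u. \tag{3.4}$$

A deterministic substitute can be built by finite differences on nested scales, in the spirit of [12, 13]. Let $k=\lceil\log_2(2\sqrt n/\rho)\rceil$, $u_0=v$ and $r_0=\rho$. For $i=1,\dots,n$, consider the convex function $t\mapsto h(u_{i-1}+te_i)$. For an interval $I$, let $s_-$ and $s_+$ be the slopes of its chords over the two halves of $I$, and put $\beta(I)=s_+-s_-$. In terms of the slopes $s_1\le\dots\le s_4$ over the quarters of $I$,
$$\beta(I)=\tfrac12(s_2-s_1)+(s_3-s_2)+\tfrac12(s_4-s_3).$$
Thus $\beta$ is at most $\beta(I)/2$ on the left, the middle or the right half of $I$.

Starting from $[-r_{i-1},r_{i-1}]$ and halving $k$ times, we find an interval $[c-\tau,c+\tau]$ with $\beta\le4\ell2^{-k}$. Using its slopes $s_\pm$, put
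$$u_i=u_{i-1}+ce_i,\qquad r_i=2^{-k-1}\tau,\qquad\zeta_i=(s_-+s_+)/2 .$$
If $u\in B(u_i,r_i)$ and $\eta\in\partial h(u)$, then
$$\eta_i\le\big(h(u+\tau e_i)-h(u)\big)/\tau\le s_++4\ell r_i/\tau ,$$
and likewise $\eta_i\ge s_--4\ell r_i/\tau$. Hence $|\eta_i-\zeta_i|\le4\ell2^{-k}\le2\ell\rho/\sqrt n$. The balls $B(u_i,r_i)$ are nested, so $|\zeta-\eta|\le2\ell\rho$ for $\eta\in\partial h(u_n)$. Using (3.2) again, we arrive at the following.

**Property 3.** *A nonrandom vector $\zeta$ satisfying (3.4) can be computed from $O(n\ln(n/\rho))$ values of $h$, without knowing $\ell$.*

## 4. REDUCTION TO A MONOTONE INCLUSION

Let $Z=\Omega_0\times R^m_+$, and let $N_Z$ be its normal cone. For $z=(v,p)\in Z$, define
$$A(z)=\Big(F(v)+\sum_ip_i\partial h_i(v),\ -h(v)\Big)+N_Z(z).$$
By the standard results on saddle functions and sums [14, Chapter 12], $A$ is maximal monotone. Its zeros are the pairs described in (A3). The resolvents $J_\lambda=(I+\lambda A)^{-1}$ are defined everywhere and satisfy
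$$|J_\lambda y-J_\lambda y'|^2+|(y-J_\lambda y)-(y'-J_\lambda y')|^2\le|y-y'|^2. \tag{4.1}$$

Fix $z^0\in Z$. Let $z^*=(v^*,p^*)$ be the zero of $A$ nearest to $z^0$, and put $R=|z^0-z^*|$ and $D=2R+3$. By (4.1), $|z^0-J_\lambda z^0|\le R$. As $\lambda\to\infty$, every limit point of $J_\lambda z^0$ is therefore a zero of $A$ within distance $R$ of $z^0$. Hence
$$J_\lambda z^0\to z^*\qquad(\lambda\to\infty). \tag{4.2}$$

Let $L$ be a Lipschitz constant of $g$ in each argument on $B(v^*,D+1)\times B(v^*,D+1)$. Choose $M\ge\max\{2L,\ |p^*|+D\}$ such that
$$|F(v)|+3L|p|+|h(v)|\le M\qquad\text{on } Z\cap B(z^*,D). \tag{4.3}$$
These constants exist under (A1)–(A3), and $M\ge3$. They are used only in the analysis.

We next bound $\Delta$ by a residual of $A$. Let $\hat z=(\hat v,\hat p)$, $t\in A(\hat z)$ and $|t|\le r$. The dual component of this inclusion gives
$$|h(\hat v)_+|\le r,\qquad-\langle\hat p,h(\hat v)\rangle\le|\hat p|r .$$
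The primal component and (3.1) then give
$$\langle F(\hat v),\hat v-w\rangle\le r|w-\hat v|+2\langle\hat p,g(\hat v,w)\rangle+2|\hat p|r\qquad\forall w\in\Omega_0. \tag{4.4}$$
Taking $\hat z=z^*$ and $r=0$ shows that $v^*$ solves (1.1).

Now let $z=(v,p)\in Z$ and $|z-\hat z|\le e\le1$, with $z,\hat z\in B(z^*,R+1)$. Then $|h(v)_+|\le r+2Le$. For a test point $w$ in (1.2), we have
$$\langle\hat p,g(\hat v,w)\rangle\le|\hat p|(r+3Le)\le M(r+e),\qquad\langle F(w),v-w\rangle\le\langle F(\hat v),\hat v-w\rangle+Me,$$
where the last inequality uses monotonicity. Since $|w-\hat v|\le2$, inequality (4.4) yields
$$\Delta(v)\le5M(r+e). \tag{4.5}$$

## 5. A SUBGRADIENT METHOD WITH TRANSPOSED EVALUATIONS

For $z=(v,p)\in Z$, put $S(z)=(F(v)+\zeta,\,-h(v))$, where $\zeta$ is computed at $v$ for the scalar function $\langle p,g\rangle$. The *randomized version* uses (3.3) with fresh random vectors, at a cost of three calls for $S(z)$. The *deterministic version* uses Property 3.

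The method runs in rounds $s=1,2,\dots$. In round $s$, set
$$\rho=\theta=s^{-3}4^{-s},\qquad N=\lceil\theta^{-1}\ln\theta^{-1}\rceil,\qquad y^0=z^0 .$$
For $j=1,\dots,s$, put $\lambda_j=2^{s-j}$ and compute
$$z_0=y^{j-1},\qquad z_{k+1}=\pi_Z\big(z_k-\theta(\lambda_jS(z_k)+z_k-y^{j-1})\big)\quad(0\le k<N),\qquad y^j=z_N, \tag{5.1}$$
where $\pi_Z$ is the projection onto $Z$. The output of the round is $z^s=(v^s,p^s)=y^s$.

Geometrically increasing regularization is a known way of making residuals small; see [15, 16] for minimization and [17, 18] for Lipschitz monotone operators. The exponential-moment argument below is of the type used in [19].

**Theorem 1.** *Let (A1)–(A3) hold. In the randomized version of (5.1), the sequence $v^s$ converges almost surely to the solution $v^*$ of (1.1), and $p^s\to p^*$. For each $s\ge6M$, with probability at least $1-4^{-s}$,*
$$\Delta(v^s)\le70M^22^{-s}. \tag{5.2}$$
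*The first $s$ rounds use at most $12s^54^s$ calls. In the deterministic version, convergence and (5.2) hold surely, and the number of calls is multiplied by $O(n(s+\ln n))$.*

**Proof.** Let $z,\hat z\in Z\cap B(z^*,D)$ and $t\in A(\hat z)$. Let $\hat\eta\in\sum_i\hat p_i\partial h_i(\hat v)$ be the subgradient that occurs in $t$. Monotonicity of $F$ and the definition of $N_Z$ give
$$\langle ES(z)-t,z-\hat z\rangle\ge\langle E\zeta,v-\hat v\rangle+\langle\hat\eta,\hat v-v\rangle-\langle h(v)-h(\hat v),p-\hat p\rangle .$$
By (3.4) with $\ell=L|p|\le M/3$, the first term on the right is at least $\langle p,h(v)-h(\hat v)\rangle-2M^2\theta$. The second is at least $\langle\hat p,h(\hat v)-h(v)\rangle$. In view of (4.3), we obtain
$$\langle ES(z)-t,z-\hat z\rangle\ge-2M^2\theta,\qquad|S(z)|\le M. \tag{5.3}$$

Fix $s\ge6M$ and put $\omega=M\sqrt{\theta(14+6\ln\theta^{-1})}$. Since $\ln\theta^{-1}\le5s/2$,
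$$\omega\le6M2^{-s}/s\le2^{-s}. \tag{5.4}$$

Consider one stage of (5.1), conditionally on the preceding stages. Write $\lambda=\lambda_j\ge1$ and $y=y^{j-1}$, and suppose that $|y-z^*|\le R+1$. Put $\hat y=J_\lambda y$ and $d_k=|z_k-\hat y|^2$. By (4.1), both $|\hat y-z^*|$ and $\sqrt{d_0}$ are at most $R+1$.

Suppose that $z_k\in B(z^*,D)$, and let $E_k$ denote expectation given the history up to $z_k$. Apply (5.3) with $t=(y-\hat y)/\lambda\in A(\hat y)$. The vector $G_k=\lambda S(z_k)+z_k-y$ then satisfies
$$\langle E_kG_k,z_k-\hat y\rangle\ge d_k-2\lambda M^2\theta,\qquad|G_k|\le3\lambda M .$$
Since $\pi_Z$ is nonexpansive,
$$d_{k+1}\le(1-2\theta)d_k+X_k+13\theta^2\lambda^2M^2, \tag{5.5}$$
where $X_k=-2\theta\lambda\langle S(z_k)-E_kS(z_k),z_k-\hat y\rangle$.

Conditionally, $X_k$ has mean zero and ranges over an interval of length at most $4\theta\lambda M\sqrt{d_k}$. For $\gamma=(2\theta\lambda^2M^2)^{-1}$, Hoeffding's lemma gives $E_ke^{\gamma X_k}\le e^{\gamma\theta d_k}$.

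Let $\chi_k$ be the indicator of the event $z_0,\dots,z_{k-1}\in B(z^*,D)$, and let $m_k=E[\chi_ke^{\gamma d_k}]$. By (5.5) and Jensen's inequality, $m_{k+1}\le e^{13\theta/2}m_k^{1-\theta}$. Thus $\ln m_k\le\gamma(1-\theta)^kd_0+13/2$. By Markov's inequality, outside an event of probability at most $N\theta^3\le\theta$,
$$d_k\le(1-\theta)^kd_0+\theta\lambda^2M^2(13+6\ln\theta^{-1})\qquad\text{for all }k\le N\text{ with }\chi_k=1. \tag{5.6}$$
In the deterministic version, $X_k=0$, and (5.6) follows directly from (5.5).

The last term in (5.6) is at most $(\lambda\omega)^2\le1$. So $\chi_k=1$ implies $|z_k-z^*|\le(R+2)+(R+1)=D$, and by induction all $\chi_k$ equal $1$. Since $(1-\theta)^Nd_0\le\theta M^2$, we conclude that
$$|y^j-\hat y^j|\le\lambda_j\omega,\qquad\text{where }\hat y^j=J_{\lambda_j}y^{j-1}. \tag{5.7}$$

It follows that $|y^j-z^*|\le|y^{j-1}-z^*|+\lambda_j\omega$. By (5.4), $\sum_j\lambda_j\omega\le6M/s\le1$, so every stage starts within distance $R+1$ of $z^*$. Hence, with probability at least $1-s\theta\ge1-4^{-s}$, estimate (5.7) holds for all $j$, and
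$$|z^s-z^*|\le|J_{2^{s-1}}z^0-z^*|+6M/s .$$
Relation (4.2) and the Borel–Cantelli lemma now give $z^s\to z^*$ almost surely.

To prove (5.2), put $t^j=(y^{j-1}-\hat y^j)/\lambda_j\in A(\hat y^j)$. Then $|t^1|\le2R2^{-s}\le M2^{-s}$. For every $\lambda>0$ we have $\hat y^j=J_\lambda(\hat y^j+\lambda t^j)$, whence $|\hat y^j-J_\lambda\hat y^j|\le\lambda|t^j|$. Since $I-J_\lambda$ is nonexpansive, (5.7) gives
$$|t^{j+1}|\le|t^j|+\lambda_j\omega/\lambda_{j+1}=|t^j|+2\omega .$$
Therefore $|t^s|\le13M2^{-s}$, while $|z^s-\hat y^s|\le2^{-s}$. Substitution into (4.5) gives (5.2).

Finally, $N\le3s^44^s$, so the first $s$ rounds contain at most $4s^54^s$ steps. A step costs three calls in the randomized version and $O(n\ln(n/\theta))$ calls in the deterministic one. □

Thus the randomized version reaches accuracy $\varepsilon$ in $O(\varepsilon^{-2}\ln^5(1/\varepsilon))$ calls, with a constant depending only on $M$. The condition $s\ge6M$ makes this constant large, and it arises because the method does not know $M$. If $M$ is known, one may run a single round with $\theta$ chosen so that $\omega\le2^{-s}/s$. The same proof then applies for every $s$, and the cost is polynomial in $M$.

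## 6. A DETERMINISTIC METHOD WITH A STRICTLY FEASIBLE START

A deterministic method can also be dimension-free under the following condition, which implies (A3).

**(A4)** A number $K\ge1$ and a point $v^0\in\Omega_0$ with $h_i(v^0)\le-1/K$ for all $i$ are known. The diameter of $\Omega_0$, the values $|F(v)|$ and the Lipschitz constant of $F$ are at most $K$. The map $g$ is $K$-Lipschitz in each argument when both arguments are within distance $1$ of $\Omega_0$.

In this section, constants depend only on $K$. For $0<\varepsilon\le1/2$, put
$$\phi=3K^3\max\{0,g_1,\dots,g_m\},\qquad f(v)=\phi(v,v),\qquad F_\varepsilon(v)=F(v)+\varepsilon(v-v^0),$$
$$\Psi(v,w)=\langle F_\varepsilon(v),w-v\rangle+2\big(\phi(v,w)-f(v)\big).$$
The function $\phi$ satisfies (A2). Let $C_0\ge1$ be a Lipschitz constant of $\Psi$ in each argument on $\Omega_0\times\Omega_0$.

The method is of simplicial decomposition type [20]. At iteration $k$, let $P_k=\operatorname{conv}\{v^0,w^1,\dots,w^{k-1}\}$. By strong monotonicity, there is a unique $\hat v^k\in P_k$ such that
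$$\langle t^k,u-\hat v^k\rangle\ge0\quad\forall u\in P_k\qquad\text{for some }t^k\in F_\varepsilon(\hat v^k)+\partial f(\hat v^k). \tag{6.1}$$
Compute $v^k\in P_k$ with $|v^k-\hat v^k|\le\varepsilon/C_0$, and then an $\varepsilon$-minimizer $w^k$ of $\Psi(v^k,\cdot)$ on $\Omega_0$. If $\Psi(v^k,w^k)\ge-2\varepsilon$, stop and return $v^k$.

The projected subgradient method finds $w^k$ in $O(\varepsilon^{-2})$ calls. To find $v^k$, iterate $u_{l+1}=\pi_{P_k}(u_l-\alpha(F_\varepsilon(u_l)+\zeta_l))$ from $u_0=v^0$. Here $\zeta_l$ is given by Property 3, with $\rho=\alpha$, for the restriction of $f$ to the affine hull of $P_k$. By (3.4) and (6.1),
$$|u_{l+1}-\hat v^k|^2\le(1-2\alpha\varepsilon)|u_l-\hat v^k|^2+C\alpha^2 .$$
If $\alpha$ is a small multiple of $\varepsilon^3$, then $O(\varepsilon^{-4}\ln(1/\varepsilon))$ steps suffice. The cost of iteration $k$ is therefore polynomial in $k$ and $1/\varepsilon$ and does not involve $n$.

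The termination proof bounds the size of a triangular sign pattern. A related idea is used for zero-sum games in [21].

**Theorem 2.** *Let (A1), (A2) and (A4) hold. The method stops after at most $\exp(C\varepsilon^{-3})$ calls at a point $v$ with $\Delta(v)\le C\varepsilon$, where $C$ depends only on $K$.*

**Proof.** We first show that $h(\hat v^k)\le0$. Suppose that $\mu=\max_ih_i(\hat v^k)>0$. The point $u=\hat v^k+\tau(v^0-\hat v^k)$ with $\tau=\mu/(\mu+1/K)\le K\mu$ has $f(u)=0$. Then (6.1) gives $0\le2K^2\tau-3K^3\mu<0$, which is impossible. Hence $|h(v^k)_+|\le2K\varepsilon$.

If the method stops, then $\Psi(v^k,\cdot)\ge-3\varepsilon$ on $\Omega_0$. Every test point $w$ in (1.2) satisfies $\phi(v^k,w)\le f(v^k)$. Therefore
$$\langle F(w),v^k-w\rangle\le\langle F(v^k),v^k-w\rangle\le(3+K^2)\varepsilon,$$
and $\Delta(v^k)\le C\varepsilon$.

Suppose that the first $N$ iterations do not stop, and let $k<j\le N$. Since $w^k\in P_j$, relations (6.1) and (3.1) give $\Psi(\hat v^j,w^k)\ge0$. On the other hand, $\Psi(\hat v^k,w^k)\le-\varepsilon$. Thus $|\hat v^j-\hat v^k|\ge\varepsilon/C_0$. Since $\hat v^k\in P_j$, relation (6.1) and strong monotonicity give
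$$\langle t^j,\hat v^k-\hat v^j\rangle\ge0,\qquad\langle t^k,\hat v^j-\hat v^k\rangle\le-\varepsilon^3/C_0^2. \tag{6.2}$$

Write $\langle t^k,\hat v^j-\hat v^k\rangle=\langle a_k,b_j\rangle$, where $a_k=(t^k,\langle t^k,v^0-\hat v^k\rangle)$ and $b_j=(\hat v^j-v^0,1)$. The norms of these vectors are bounded in terms of $K$. Hilbert's inequality [22] states that the matrix with zero diagonal and entries $1/(k-j)$ has operator norm at most $\pi$. Applying it to each coordinate and using (6.2), we find
$$CN\ge\sum_{j\ne k}\frac{\langle a_k,b_j\rangle}{k-j}\ge\frac{\varepsilon^3}{C_0^2}\sum_{k<j}\frac1{j-k}\ge\frac{\varepsilon^3}{C_0^2}\,N(\ln N-1).$$
So $\ln N=O(\varepsilon^{-3})$, and the bound on the number of calls follows. □

## 7. LOWER BOUNDS

Below, a method must work for every admissible choice of subgradients by the oracle. The deterministic lower bounds use this freedom, and we make no claim about oracles that return the entire subdifferential.

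We use the following form [23, Theorem 3 and Section 3] of a bound due to Nemirovski and Yudin [24]. Consider the functions $f(x)=\max_i\sigma_ix_i$, $\sigma_i=\pm1$, in a suitable dimension of order $\varepsilon^{-2}$. Any randomized method that minimizes them on the unit ball to accuracy $\varepsilon$ with probability at least $2/3$ needs $\Omega(\varepsilon^{-2})$ evaluations of $f$ and its subgradient.

**Theorem 3.** *There is an absolute constant $M_0$ such that the following holds for the class of problems satisfying (A1)–(A3) with $m=1$, $z^0=0$ and $M\le M_0$.*

*(i) A randomized method that attains $\Delta\le\varepsilon$ with probability at least $2/3$ in every dimension needs $\Omega(\varepsilon^{-2})$ calls in the worst case.*

*(ii) A deterministic method that attains $\Delta<1$ in dimension $n$ needs at least $(n-1)/2$ calls in the worst case.*

**Proof.** (i) Write $v=(x,r)$ and $w=(y,r')$. Take
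$$\Omega_0=B(0,1)\times R,\qquad F\equiv(0,1),\qquad g=\tfrac12\big(f(x)+f(y)-r-r'\big).$$
If $x^*$ minimizes $f$ on the ball, (A3) holds with $v^*=(x^*,f(x^*))$ and $p^*=1$, so $M$ is bounded. Given $v$, put $y=x+(x^*-x)/4$ and $r'=r+f(y)-f(x)$. Then $g(v,w)=h(v)$ and $|w-v|\le1$. Hence $\Delta(v)\ge(f(x)-f(x^*))/4$. A call is simulated by two queries to $f$, so the cited bound applies.

(ii) Take $\Omega_0=R^n$, $F=0$ and $g=1-\min\{\langle a,v\rangle,\langle a,w\rangle\}$ with $|a|=1$. Then $z^*=(a,0)$. Let the oracle return $\xi=0$ whenever $\langle a,v\rangle=\langle a,w\rangle$. Run the method for $T$ calls with the answers $g=1$, $\xi=0$. If $2T+1<n$, some unit vector $a$ is orthogonal to all queried points and to the output $v$. For this $a$, the answers are correct and $\Delta(v)\ge h(v)=1$. □

In part (ii), the difficulty lies in finding a feasible point. We now show that deterministic methods remain exponentially slower when a strictly feasible point is supplied and $F$ is affine. Gaps between deterministic and randomized methods are known for nonconvex Lipschitz minimization [25, 26]. Here one occurs for a monotone operator with convex feasible sets. The construction places the "larger number" game, familiar from lower bounds for the double oracle algorithm [27], on a binary tree, and uses the coupling to conceal the unexplored part of the tree.

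**Theorem 4.** *Let $d\ge2$ be an integer and $n\ge3\cdot2^d$. For every deterministic method making $T\le(2^d-2)/d$ calls, there is a problem satisfying (A1)–(A4), with $m=1$, $K=5$ and affine $F$, on which the output $v\in\Omega_0$ has $\Delta(v)\ge6^{-6}d^{-4}$.*

**Proof.** *The constraint function.* Put $N=2^d-1$ and $\kappa=d^{-1/2}$. Call the binary words of length less than $d$ *nodes*. Number them $1,\dots,N$ lexicographically, each word preceding its extensions, and let $i(u)$ be the number of $u$.

A vector $x\in R^{2N}$ has a coordinate $x_u$ for each nonempty word $u$ of length at most $d$. For the empty word, set $x_\emptyset=\kappa$. The pair $(x_{u0},x_{u1})$ is block number $i(u)$, and $x_{>j}$ denotes $x$ with its first $j$ blocks replaced by zeros. For a node $u$, define
$$\sigma_u(x)=x_{u0}+x_{u1},\qquad c_u(x)=x_u-\sigma_u(x).$$
Put $b_u=0$ if $i(u)\le d$. Otherwise, put
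$$b_u(x,y)=\Big(\tfrac12|\sigma_u(x-y)|-\langle x_{>j},y_{>j}\rangle\Big)_+,\qquad j=i(u)-d-1 .$$
Let
$$\Phi(x,y)=\max\Big\{0,\ \max_u\big[\tfrac12(c_u(x)+c_u(y))+b_u(x,y)\big]\Big\}. \tag{7.1}$$
This function is symmetric and convex in each argument. Its diagonal $H(x)=\max\{0,\max_uc_u(x)\}$ is convex and is at most $3$ on the unit ball. Define also a skew-symmetric matrix $W$ by $(Wx)_{u0}=x_{u1}$ and $(Wx)_{u1}=-x_{u0}$.

*The oracle.* We claim that if $x_{>k}=y_{>k}=0$, then $\partial_y\Phi(x,y)$ contains a vector supported on the first $k+d$ blocks. If $\Phi(x,y)=0$, take zero. Otherwise, let $u$ attain the maximum in (7.1).

If $i(u)\le k+d$, the corresponding term depends only on the first $k+d$ blocks of its second argument, and any of its subgradients will do. If $i(u)>k+d$, this term, as a function of its second argument $y'$, equals
$$\tfrac12(x_u+y'_u)+(-\sigma_u(y'))_+ .$$
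Since $\sigma_u(y)=0$, the vector $e_u/2$ is a subgradient at $y$. The term is positive at $y$, so $x_u+y_u>0$, and $e_u$ lies in the first $k$ blocks. This proves the claim. Fix such a selection, using the least possible $k$ for each pair $(x,y)$.

*An improving direction.* Put $\theta=\kappa/(36d)$ and $t=\theta/(36d)$, so that $t\kappa=\theta^2$ and $t\theta=6^{-6}d^{-4}$. Let $|x|\le1$ and $x_{>N-1}=0$. We construct a unit vector $a$ such that $y=x+t(a-x)$ satisfies
$$0\le\Phi(x,y)-(1-t/2)H(x)\le2t\theta,\qquad\frac\kappa3\langle Wx,a\rangle\le H(x)-10\theta. \tag{7.2}$$

Let $k\in\{0,\dots,N-1\}$ be the least index with $|x_{>k}|\le\theta$, and let $u^*$ be node number $k+1$. Extend $u^*$ by zeros to a word $\bar u$ of length $d$. Set $a_u=\kappa$ for the nonempty prefixes $u$ of $\bar u$, and $a_u=0$ for all other coordinates. Then $|a|=1$, $a_{>k+d}=0$ and $c_u(a)=0$ for every node. In particular, $c_u(y)=(1-t)c_u(x)$.

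For the first relation in (7.2), it thus suffices to show that $b_u(x,y)\le2t\theta$. Let $i(u)>d$ and $\tau=|x_{>i(u)-d-1}|$. Then
$$b_u(x,y)\le\big(t\sigma_u(a)/2+2t\tau-(1-t)\tau^2\big)_+ .$$
If $i(u)>k+d$, then $\sigma_u(a)=0$ and $\tau\le\theta$, so $b_u\le2t\theta$. If $i(u)\le k+d$, then $\tau>\theta$. In this case $t\sigma_u(a)\le\theta^2<\tau^2$ and $t\le\tau/72$, so $b_u=0$.

For the second relation, consider the $d$ proper prefixes $u$ of $\bar u$. Let $\Sigma_0$ be the sum of $x_{u1}$ over those followed in $\bar u$ by $0$, and let $\Sigma_1$ be the sum of $x_{u0}$ over those followed by $1$. Then $\langle Wx,a\rangle=\kappa(\Sigma_0-\Sigma_1)$. Summing $c_u(x)\le H(x)$ over these prefixes gives
$$\kappa-\Sigma_0-\Sigma_1-x_{\bar u}\le dH(x),$$
where $x_{\bar u}\le\theta$.

Each term $x_{u1}$ of $\Sigma_0$ is at most $2\theta+H(x)$. This is clear if $i(u)>k$. Otherwise $u0$ is a prefix of $u^*$, so $u1$ is a node that comes after $u^*$, and $x_{u1}\le\sigma_{u1}(x)+H(x)\le2\theta+H(x)$. Consequently,
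$$\Sigma_0-\Sigma_1\le2\Sigma_0+\theta+dH(x)-\kappa\le5d\theta+3dH(x)-\kappa .$$
Multiplying by $\kappa^2/3=1/(3d)$ completes the proof of (7.2).

*The problem.* Let $U$ be an $(n-1)\times2N$ matrix with orthonormal columns. For $v=(X,r)$ and $w=(Y,r')$, put
$$\Omega_0=B(0,1)\times[0,4],\qquad F(v)=\Big(\frac\kappa3UWU^\top X,\ 1\Big),\qquad g(v,w)=\Phi(U^\top X,U^\top Y)-\frac{r+r'}2 .$$
Conditions (A1), (A2) and (A4) hold with $K=5$ and $v^0=(0,2)$. Hence so does (A3).

We choose $U$ by the resisting-oracle procedure [24]. When call $l$ is made, choose the columns of blocks $(l-1)d+1,\dots,ld$ orthogonal to all earlier columns and to all vectors $X,Y$ queried so far. After the last call, choose the remaining columns in the same way, orthogonal also to the $X$-component of the output. This is possible because $n-1\ge2N+2T+1$.

At call $l$, the vectors $U^\top X$ and $U^\top Y$ vanish beyond block $(l-1)d$. By the claim above, the answer involves only columns already chosen, so all answers agree with the final $U$. Since $Td<N$, the output $v=(X,r)$ gives a vector $x=U^\top X$ with $x_{>N-1}=0$.

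Take $a$ and $y$ from (7.2), and let $w=(X+t(Ua-X),\,r')$ with $r'=2\Phi(x,y)-H(x)$. By (7.2), $r'\in[0,4]$, so $w\in\Omega_0$. Moreover, $g(v,w)=h(v)/2\le h(v)_+$ and
$$\langle F(v),w-v\rangle=\frac{t\kappa}3\langle Wx,a\rangle+2\big(\Phi(x,y)-H(x)\big)+h(v)\le-6t\theta+\Delta(v).$$
The diameter of $\Omega_0$ is less than $5$, so $w'=v+(w-v)/5$ is a test point in (1.2). By skew-symmetry, $\langle F(w'),v-w'\rangle=\langle F(v),v-w'\rangle$. Hence $5\Delta(v)\ge6t\theta-\Delta(v)$, that is, $\Delta(v)\ge t\theta$. □

Taking $d$ of order $\varepsilon^{-1/4}$ and combining Theorems 2 and 4, we see that under (A1), (A2) and (A4), with fixed $K\ge5$ and small $\varepsilon$, the dimension-free deterministic complexity lies between $\exp(c\varepsilon^{-1/4})$ and $\exp(C\varepsilon^{-3})$. We have not determined the exact power of $\varepsilon$. On the problems of Theorem 4, the constant $M$ is bounded absolutely, so the randomized version of (5.1) attains $\Delta<6^{-6}d^{-4}$ with high probability after $O(d^8\ln^5d)$ calls. Every deterministic method needs more than $(2^d-2)/d$ calls in the worst case.
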